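# Read–Write Trade-offs for Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classical in-place Cholesky factorization of an $N\times N$ matrix, without recomputation, on a machine with a fast memory of size $S$. Beaumont, Eyraud-Dubois, Vérité and Langou showed that symmetry lowers its communication volume from $\frac{N^3}{3\sqrt S}$ to $\frac{N^3}{3\sqrt{2S}}$. Their schedule rewrites the matrix many times. We ask how much of this gain survives if each entry may be written to slow memory only $w$ times on average.

We answer at both ends of the range, for fixed $w$ and as $S$ and $N/\sqrt S$ tend to infinity. For $w=1$ the gain disappears: $\frac{N^3}{3\sqrt S}$ reads are necessary, and the left-looking algorithm is optimal. For large $w$, the optimal number of reads is
$$\frac{N^3}{3\sqrt{2S}}\left(1+\frac{27}{686\,w^2}+O(w^{-23/10})+o(1)\right).$$
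The upper bound comes from a new schedule with staggered updates. We also prove that, whenever $N/\sqrt S$ exceeds an absolute constant, every schedule performs at least $\frac{N^3}{3\sqrt{2S}}+\frac{N^{7/3}}{4S^{1/6}}$ reads and writes in total.

## 1 Introduction

Data movement accounts for a large part of the cost of dense factorizations, and its two directions are not interchangeable. On non-volatile memories in particular, a write can be much more expensive than a read. For matrix multiplication this creates no conflict, since a single schedule minimizes both quantities to leading order [13].

Beaumont et al. [3] discovered that symmetric kernels need fewer transfers than was believed, by a factor $\sqrt2$. Their idea is to fill the fast memory with a *triangle block*, which consists of all subdiagonal entries whose two indices belong to a given set. For the symmetric rank-$k$ update (SYRK), their TBS algorithm obtains this gain while writing each output entry once. Their Cholesky algorithm LBC is right-looking, and writes each entry $\Theta(\sqrt N)$ times on average. The earlier left-looking algorithm of Béreux [4] writes each entry once, but reads $\sqrt2$ times more.

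In this paper we ask whether these additional writes are necessary, and what each of them buys. We say that a schedule has *budget* $w$ if it performs at most $wN(N+1)/2$ writes. All results concern the classical in-place algorithm, with updates in any order and no recomputation (Section 3). Our contributions are:

- a lower bound of $\big(\frac13-(w-1)-o(1)\big)\frac{N^3}{\sqrt S}$ reads with budget $w$, which is tight for $w=1$ (Section 4.1);
- a proof that, for large $w$, the number of reads exceeds $\frac{N^3}{3\sqrt{2S}}$ by a relative amount of at least $\frac{27}{686w^2}$, up to lower-order terms (Section 4.2);
- a second term $\frac{N^{7/3}}{4S^{1/6}}$ in the lower bound on reads plus writes, for any budget, when $N/\sqrt S$ is large (Section 4.2.4);
- an algorithm, STC, which attains the constant $\frac{27}{686}$ for large fixed $w$, as $S$ and $N/\sqrt S$ grow (Section 5).

In particular, no schedule with $O(N^2)$ writes reaches the constant $\frac1{3\sqrt2}$. SYRK and Cholesky have the same optimal operational intensity, but only SYRK attains it with a bounded number of writes per entry. The cause is the dependencies of the factorization, which the lower bound of [3] does not use.

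STC relies on an asymptotic packing theorem. Its purpose is to show that the lower bound is sharp, and it is not meant for practical sizes.

## 2 Related Works

### 2.1 Communication volume

The two-level model and the division of a schedule into segments go back to Hong and Kung [9]. Ballard et al. [2] proved that Cholesky requires $\Omega(N^3/\sqrt S)$ transfers. Smith et al. [13] obtained the exact constant for matrix multiplication with segments of $2S$ reads, which we also use.

Kwasniewski et al. [10] gave the constant $\frac13$ for Cholesky. As explained in [3], their argument implicitly excludes the reuse of data through symmetry, and the unrestricted constant is $\frac1{3\sqrt2}$. Our Theorem 2 shows that $\frac13$ is nevertheless correct for schedules that write each entry once, however they use symmetry. Al Daas et al. [1] extended the results of [3] on SYRK to other symmetric products, and related triangle blocks to Steiner systems.

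### 2.2 Writes and dependencies

Carson et al. [6] introduced write-avoiding algorithms, and showed that left-looking Cholesky minimizes writes with a total volume of optimal order. Blelloch and Gu [5] proved read–write trade-offs for a class of cache-oblivious algorithms. Both works measure reads up to constant factors, a scale at which the present trade-off is invisible.

Dependencies have been used to bound synchronization in parallel factorizations [14], and to improve the order of I/O bounds for kernels such as QR [7]. We know of no earlier bound on the constant of Cholesky under a write budget. The only previous upper bound comes from changing the block size of LBC. With $p$ panels, LBC performs $\Theta(pN^2)$ writes and computes a fraction $\Theta(1/p)$ of its updates with square tiles. Its relative excess is thus of order $1/w$, against $1/w^2$ for STC.

## 3 Assumptions and Methodology

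The factorization works in place on the entries $(i,j)$, $1\le j\le i\le N$. For $k<j\le i$, the *update* $(i,j,k)$, of *column* $k$, subtracts from entry $(i,j)$ the product of the final values of $(i,k)$ and $(j,k)$. An entry receives its updates in any order. It is then made *final*, by a square root if $i=j$, and by a division by the final value of $(j,j)$ otherwise.

Each operation is performed exactly once, with the entries that it involves in fast memory. The matrix starts in slow memory, and the factor must end there. A modified entry must be written before it leaves the fast memory. We denote by $R$ and $W$ the numbers of reads and writes.

We assume $3\le S\le N^2$ and set $v=\sqrt{2S}$, the side of a triangle block that fills the memory. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. The notation $o(1)$ refers to $S\to\infty$ and $N/\sqrt S\to\infty$, with the other parameters fixed.

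**Definition (Frontier).** At any time, the final entries of row $i$ are $(i,1),\dots,(i,f_i)$ for some $f_i\le i$, which we call the *frontier* of row $i$.

These entries do form a prefix, because $(i,j)$ depends on $(i,k)$ for every $k<j$.

### 3.1 Lower bound methodology

We cut the schedule into *segments* of $2S$ reads, the last one possibly shorter. We only count the $\binom N3$ updates with $i>j$, and we view an off-diagonal entry $(i,j)$ as an edge $\{i,j\}$. For a given segment, we use the following notation.

- $G$ is the graph of the off-diagonal entries that are, at some moment of the segment, both in fast memory and not final. We write $|G|$ for its number of edges and set $u=\sqrt{2|G|}$.
- The updates of column $k$ performed in the segment, if there are any, form a subgraph $H$ of $G$ without isolated vertices. We call it a *piece* of column $k$.
- $y$ is the sum of $|V(H)|$ over the pieces of the segment.
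- $\zeta$ is the number of off-diagonal entries made final in the segment.

The pieces of column $k$, taken over all segments, partition the edges of the complete graph on $\{k+1,\dots,N\}$. We measure how far a piece and a segment are from optimal by their *defects*
$$d(H)=u|V(H)|-2|H|,\qquad e=2v(S+\zeta)-uy .$$
Let $D$ be the sum of the defects of all pieces and all segments.

**Lemma 1.** *We have $d(H)\ge0$ and $e\ge v(u-v)^2$. Moreover,*
$$\sum_{\text{segments}}uy\le vR+3vN^2\qquad\text{and}\qquad D\le vR-\frac{N^3}{3}+4vN^2 .$$

*Proof.* Since $2|H|\le\min(u^2,|V(H)|^2)$, we have $d(H)\ge0$.

At most $3S$ entries are present in fast memory during a segment. The quantity $y$ counts distinct final entries among them, and an entry counted by both $y$ and $|G|$ is made final in the segment. Hence $y\le 3S$, $u\le\sqrt3\,v$ and $|G|+y\le3S+\zeta$. It follows that
$$uy\le\frac{u(3v^2-u^2)}2+u\zeta=v^3-\frac{(u-v)^2(u+2v)}2+u\zeta\le 2v(S+\zeta)-v(u-v)^2 .$$

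There are at most $\frac R{2S}+1$ segments and $\sum\zeta\le N^2/2$, so $\sum 2v(S+\zeta)\le vR+3vN^2$. Both inequalities follow, since $e\ge0$ and $D=\sum2v(S+\zeta)-2\binom N3$. ∎

## 4 Lower Bounds

### 4.1 Budgets close to one

**Theorem 2.** *Every schedule with budget $w\ge1$ satisfies*
$$R\ge\left(\frac13-(w-1)-O\Big(\big(\sqrt S/N\big)^{1/3}\Big)\right)\frac{N^3}{\sqrt S}.$$

We show that the entries which are written once essentially form a bipartite graph in each segment. They therefore cannot form a triangle block.

We may assume that $w\le2$, that $R\le N^3/\sqrt S$, and that $N/\sqrt S$ exceeds a large constant, since the statement is otherwise trivial. Set $\Delta=\lceil N^{2/3}S^{1/6}\rceil$. Then $\binom\Delta2-S\ge\Delta^2/4>2S$.

**Lemma 3.** *A time interval in which some frontier increases by at least $\Delta$ contains at least $\Delta^2/4$ reads.*

*Proof.* Suppose that $f_j$ increases from $f$ to at least $f+\Delta$. For $f<k<a\le f+\Delta$, the update $(j,a,k)$ takes place after $(j,k)$ becomes final and before $(j,a)$ does, hence within the interval. It uses the entry $(a,k)$. These $\binom\Delta2$ entries are distinct, and at most $S$ of them are initially in fast memory. ∎

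*Proof of Theorem 2.* Call an off-diagonal entry $(i,j)$ *exceptional* in the following three cases.

1. It is written more than once. There are at most $(w-1)N(N+1)/2$ such entries.
2. It satisfies $i-j\le2\Delta$. There are at most $2N\Delta$ such entries.
3. It is written once, and it receives an update at a time when $f_j\le j-\Delta$.

An entry of the third kind stays in fast memory from that update until it is final, which requires $f_j=j$. By Lemma 3, it is present during at least $\Delta^2/4$ reads. At most $S$ entries are present during each read, so there are at most $4SR/\Delta^2\le4N\Delta$ such entries.

Fix a segment, and call an index $j$ *advanced* if $f_j>j-2\Delta$ at its beginning. Let $(i,j)$ be a non-exceptional entry updated in the segment. At the time of the update, $f_j>j-\Delta$. The segment has fewer than $\Delta^2/4$ reads, so $j$ is advanced by Lemma 3. On the other hand, $f_i<j<i-2\Delta$ at the beginning of the segment, so $i$ is not advanced.

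The non-exceptional edges of a piece $H$ thus form a bipartite graph. Their number is at most
$$\min\left(|G|,\frac{|V(H)|^2}4\right)\le\frac{u|V(H)|}{2\sqrt2}.$$
Each exceptional entry receives fewer than $N$ updates. Summing over all pieces and using Lemma 1, we obtain
$$\binom N3-N\left((w-1)\frac{N(N+1)}2+6N\Delta\right)\le\frac{\sqrt S}2\,(R+3N^2).$$
This gives $R\ge\big(\frac13-(w-1)\big)\frac{N^3}{\sqrt S}-O\big(N^2\Delta/\sqrt S\big)$, as claimed. ∎

The left-looking algorithm with square tiles [4] has budget $1$ and performs $(\frac13+o(1))N^3/\sqrt S$ reads. It is therefore optimal for this budget.

### 4.2 Large budgets

The main result of this section is a family of linear inequalities between $R$ and $W$, indexed by a parameter $\beta$.

**Theorem 4.** *There is an absolute constant $C$ such that, for $0<\eta\le\frac1{10}$ and $0<\beta\le\eta^{10}N$, every schedule satisfies*
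$$vR\ \ge\ \frac{N^3}3+\Big(\frac3{14}-C\eta\Big)\beta^{2/3}N^{7/3}-\Big(\frac23+C\eta\Big)\beta W-CvN^2 .$$

The idea is the following. A row can only be paired with indices beyond its frontier. If writes are rare, most updates of column $k$ take place when the frontiers have moved well past $k$. The indices just above $k$ must then be concentrated in a few pieces. These pieces contain more pairs of such indices than there are updates to perform on them, so they cannot be triangle blocks.

We first show that most pieces are close to triangle blocks. We then quantify the concentration with a quadratic inequality, and finally relate the frontiers to $W$.

#### 4.2.1 Regular incidences

A piece $H$ is *dense* if its segment satisfies $|u-v|\le\eta v$ and if $d(H)\le\eta|H|$. A vertex $i$ of $H$ is *regular* if $H$ is dense, $\deg_H(i)\ge(1-\eta)u$ and $\deg_G(i)\le2u$.

An update $(i,j,k)$ has two *incidences*, one at $i$ towards $j$ and one at $j$ towards $i$. An incidence at $i$ is regular if $i$ is a regular vertex of the piece containing the update.

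**Lemma 5.** *A dense piece $H$ with $x$ vertices satisfies $x\le(1+2\eta)v$ and $x^2-2|H|\le(2+\eta)d(H)$. The whole schedule has at most $3D/\eta^2$ irregular incidences.*

*Proof.* Let $H$ be dense and write $d=d(H)$. Then $ux=2|H|+d\le(1+\eta/2)\min(u^2,x^2)$. Hence $x$ and $u$ are within a factor $1+\eta/2$ of each other, and $x\le(1+2\eta)v$. We also have $d\ge ux-\min(u^2,x^2)=\min(u,x)\,|u-x|$. Therefore
$$\max(x^2,u^2)-2|H|=d+\max(u,x)\,|u-x|\le(2+\eta)d. \tag{1}$$

We now count irregular incidences, in four groups.

- A segment with $|u-v|>\eta v$ has at most $uy\le3v^3$ incidences. This is at most $3e/\eta^2$ by Lemma 1.
- A piece with $d>\eta|H|$ has at most $2d/\eta$ incidences.
- In a dense piece, a vertex with $\deg_H(i)<(1-\eta)u$ satisfies $x-\deg_H(i)\ge\eta u/2\ge\eta\deg_H(i)/2$. Since $\sum_i(x-\deg_H(i))=x^2-2|H|$, such vertices carry at most $5d/\eta$ incidences by (1).
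- In a dense piece, a vertex with $\deg_G(i)>2u$ satisfies $\deg_G(i)-\deg_H(i)\ge0.9\deg_H(i)$, because $\deg_H(i)\le1.05u$. These differences sum to at most $u^2-2|H|$, so such vertices carry at most $3d$ incidences by (1).

The result follows from $5/\eta+3\le3/\eta^2$. ∎

#### 4.2.2 A quadratic inequality

We write $t_+=\max(t,0)$. For $\theta,\theta'\ge0$, define
$$\kappa(\theta,\theta')=\left(\frac{1-\max(\theta,\theta')}{1-\min(\theta,\theta')}\right)^2\quad\text{if }\theta,\theta'<1,$$
and $\kappa(\theta,\theta')=0$ otherwise. Note that $0\le\kappa\le1$.

**Lemma 6.** *Let $T\in[0,1]$, let $\theta_1,\dots,\theta_n\ge T$, and let $a$ be real. Then*
$$\sum_{j,j'}\kappa(\theta_j,\theta_{j'})\ \ge\ \frac{8a}3\sum_j(1-\theta_j)_+-2a^2(1-T)^2 .$$

*Proof.* We may assume that $T<1$ and that all $\theta_j<1$. For $T\le\theta\le\theta'<1$,
$$\kappa(\theta,\theta')=(1-\theta)^2(1-\theta')^2\left(\frac1{(1-T)^4}+\int_T^\theta\frac{4\,dr}{(1-r)^5}\right).$$
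With $Y(r)=\sum_{\theta_j\ge r}(1-\theta_j)^2$, the left-hand side of the lemma is thus
$$\frac{Y(T)^2}{(1-T)^4}+\int_T^1\frac{4Y(r)^2}{(1-r)^5}\,dr .$$
We apply $Y^2\ge2\lambda Y-\lambda^2$, with $\lambda=\frac{4a}3(1-T)^3$ in the first term and $\lambda=\frac a3(1-r)^3$ under the integral. This gives the lower bound
$$\frac{8a}3\left(\frac{Y(T)}{1-T}+\int_T^1\frac{Y(r)\,dr}{(1-r)^2}\right)-\left(\frac{16}9+\frac29\right)a^2(1-T)^2 .$$
The first parenthesis equals $\sum_j(1-\theta_j)$. ∎

In the continuous limit, equality holds for a mass $a(1-T)$ placed at $T$ together with a uniform density $a$ beyond $T$. The algorithm of Section 5 is built around this distribution.

#### 4.2.3 Frontiers and writes

We only keep the columns $k$ such that $m_k=N-k\ge\eta N$. For these we set
$$b_k=\beta^{1/3}m_k^{2/3},\qquad\varphi_k=b_k/m_k .$$
Then $\varphi_k\le\eta^3$ and $\varphi_k^2b_k=\beta$.

Consider a vertex $i$ of a piece of column $k$, and let $f$ be the frontier of row $i$ at the beginning of the segment. We give this vertex, and its incidences, the *threshold*
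$$T=\min\big(1,(f+1-k)_+/b_k\big).$$
Let $\Psi_k$ be the sum of $\varphi_k^2(1-T)^2$ over the regular incidences of column $k$, and let $\Psi$ be the sum of $\Psi_k$ over the kept columns.

**Lemma 7.** *With the sum taken over the kept columns,*
$$(2+15\eta)D\ \ge\ (1-\eta)\sum_kb_k^2-2(1+3\eta)\Psi-6N^2 .$$

*Proof.* Fix a kept column $k$, and drop the index from $b$, $m$ and $\varphi$. For $j>k$ let $\theta_j=(j-k)/b$, and for a set $U$ of such indices let $K(U)=\sum_{j,j'\in U}\kappa(\theta_j,\theta_{j'})$. Comparison with integrals gives
$$\frac b2-1\le\sum_{j>k}(1-\theta_j)_+\le\frac b2,\qquad\sum_{j'>j}\kappa(\theta_j,\theta_{j'})\le\frac b3(1-\theta_j)_+ . \tag{2}$$
We bound in two ways the sum $\Sigma$ of $K(V(H))$ over the dense pieces of column $k$.

*Upper bound.* Each pair of distinct indices is an edge of only one piece of column $k$. By (2), the ordered pairs that are edges of their piece contribute at most $b^2/3$ in total. A piece with $x$ vertices has $x^2-2|H|$ other ordered pairs, including the diagonal ones. If $D_k$ is the sum of the defects of the pieces of column $k$, Lemma 5 gives
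$$\Sigma\le b^2/3+(2+\eta)D_k .$$

*Lower bound.* Let $i$ be a regular vertex of $H$, with neighborhood $\Gamma(i)$, frontier $f$ and threshold $T$ as above. Every $j\in\Gamma(i)$ satisfies $j>f$. Indeed, if $j<i$ then the entry $(i,j)$ is not final at the beginning of the segment, and otherwise $j>i\ge f$. Hence $\theta_j\ge T$. Lemma 6 with $a=v\varphi$ yields
$$K(V(H))\ge K(\Gamma(i))\ge\frac{8v\varphi}3\sum_{j\in\Gamma(i)}(1-\theta_j)_+-2v^2\varphi^2(1-T)^2 .$$

We sum this inequality over the regular vertices of all pieces of column $k$, and divide by $v$. We use three facts.

- A dense piece has at most $(1+2\eta)v$ vertices.
- Each $j>k$ is the target of exactly $m-1$ incidences of column $k$. By (2), the sum of $(1-\theta_j)_+$ over all these incidences is at least $mb/2-2m$.
- A regular vertex has degree at least $(1-\eta)^2v\ge v/(1+3\eta)$.

If $I_k$ is the number of irregular incidences of column $k$, we get
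$$(1+2\eta)\Sigma\ge\frac43b^2-6b-3\eta^3I_k-2(1+3\eta)\Psi_k .$$

It remains to combine the two bounds and to sum over $k$. We have $\sum D_k\le D$ and $\sum b_k\le N^2$, and Lemma 5 gives $3\eta^3\sum I_k\le9\eta D$. ∎

**Lemma 8.** $\Psi\le\frac23(1+\eta)\beta W+2vN^2$.

*Proof.* A *stay* of an entry is a maximal time interval during which it is in fast memory. A stay in which the entry is updated contains a write of that entry, so there are at most $W$ such stays.

Fix a stay of an edge $\{i,j\}$ and one of its two endpoints, say $i$. Consider the regular incidences at $i$, in kept columns, of the updates received during this stay. Their columns are distinct. Let $\sigma_0$ be the first segment containing one of them, and let $f$ be the frontier of row $i$ at the beginning of $\sigma_0$.

*Columns $k\le f$.* Frontiers never decrease, so the incidence of column $k$ contributes at most $\varphi_k^2\big(1-(f+1-k)/b_k\big)_+^2$. Let $k_0\le f$ be the smallest kept column for which this quantity is positive, if there is one. For kept columns $k_0\le k\le f$, we have $b_k\le b_{k_0}$ and $m_k\ge m_{k_0}-b_{k_0}\ge(1-\eta^3)m_{k_0}$. Hence $\varphi_k^2\le(1+\eta)\varphi_{k_0}^2$, and the total contribution is at most
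$$(1+\eta)\varphi_{k_0}^2\sum_{t\ge1}\Big(1-\frac t{b_{k_0}}\Big)_+^2\le(1+\eta)\frac{\varphi_{k_0}^2b_{k_0}}3=(1+\eta)\frac\beta3 .$$
There are at most $2W$ choices of a stay and an endpoint, which gives the first term.

*Columns $k>f$.* Each such incidence contributes at most $1$, and we count them according to the pair $(i,k)$. Say that a segment is *light* for $i$ if $\deg_G(i)\le2.2v$. Let $\sigma_1$ be the segment containing the incidence. By regularity, $\sigma_0$ and $\sigma_1$ are both light for $i$.

Since $k>f$, the entry $(i,k)$ becomes final in a segment between $\sigma_0$ and $\sigma_1$, inclusive. Let $\sigma'$ be the first segment, from that one on, which is light for $i$. It depends only on $(i,k)$, and it also lies between $\sigma_0$ and $\sigma_1$.

The entry $\{i,j\}$ is in fast memory and not final from its update in $\sigma_0$ to its update in $\sigma_1$. It is therefore an edge of the graph $G$ of $\sigma'$. This leaves at most $2.2v$ possible values of $j$ for each of the fewer than $N^2/2$ pairs $(i,k)$. ∎

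#### 4.2.4 Final result

*Proof of Theorem 4.* We have
$$\sum_kb_k^2=\beta^{2/3}\sum_{\eta N\le m<N}m^{4/3}\ge\frac37(1-\eta)\beta^{2/3}N^{7/3}-O(N^2).$$
Lemmas 7 and 8 then give
$$D\ge\Big(\frac3{14}-O(\eta)\Big)\beta^{2/3}N^{7/3}-\Big(\frac23+O(\eta)\Big)\beta W-O(vN^2),$$
and Lemma 1 concludes the proof. ∎

**Corollary 9.** *For $w\ge1000$, every schedule with budget $w$ satisfies*
$$R\ge\frac{N^3}{3\sqrt{2S}}\left(1+\frac{27}{686\,w^2}-O(w^{-23/10})\right)-O(N^2).$$

*Proof.* Apply Theorem 4 with $\beta=\big(\frac3{7w}\big)^3N$ and $\eta=\big(\frac3{7w}\big)^{3/10}$. Then
$$\frac3{14}\beta^{2/3}N^{7/3}=\frac{27N^3}{686w^2}\qquad\text{and}\qquad\frac23\beta W\le\frac{18N^2(N+1)}{686w^2}.$$
The difference is $\frac{N^3}3\cdot\frac{27}{686w^2}-O(N^2)$, and the terms containing $\eta$ are $O(N^3w^{-23/10})$. ∎

A schedule with a given budget also has every larger budget. Hence no fixed budget allows the constant $\frac1{3\sqrt2}$.

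**Corollary 10.** *If $N/\sqrt S$ exceeds a suitable absolute constant, every schedule satisfies*
$$R+W\ge\frac{N^3}{3\sqrt{2S}}+\frac{N^{7/3}}{4S^{1/6}} .$$

*Proof.* Apply Theorem 4 with $\eta=(2v/N)^{1/10}$ and $\beta=v/(\frac23+C\eta)$. After division by $v$, we get
$$R+W\ge\frac{N^3}{3v}+\left(\frac3{14}\Big(\frac32\Big)^{2/3}2^{-1/6}-O(\eta)\right)\frac{N^{7/3}}{S^{1/6}}-O(N^2).$$
The numerical constant is $0.25015\ldots>\frac14$, and $N^2$ is negligible compared with $N^{7/3}/S^{1/6}$ as $N/\sqrt S$ grows. ∎

Thus the $O(N^{5/2})$ term in the cost of LBC cannot be replaced by $O(N^2)$ when writes are counted. The analysis in [3] also rounds the side of a triangle block to $\sqrt{2S}$, which neglects a term of order $N^3/S$. The new term dominates this rounding when $N\ll S^{5/4}$.

## 5 A Matching Algorithm

We now describe STC (Staggered Triangle Cholesky). Like LBC, it lets the trailing entries accumulate a backlog of updates between two writes. In LBC, all backlogs are cleared at the same time. In STC they are staggered, so that some trailing entries are due at every step. The current panel can then be very narrow, and its backlog is cleared along the border of the triangle blocks that are due.

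### 5.1 Algorithm description

Fix an integer $p\ge20$, and set $B=p^2$, $Z=p^3$ and $s_0=10B$. Let $h$ be a sufficiently large integer, depending only on $p$. A *tile* is a group of $\tau=\lfloor(1-p^{-3})v/h\rfloor$ consecutive indices. A *block* is the $\tau\times\tau$ submatrix defined by two distinct tiles.

We assume that $N=Z^3\tau q$ for an integer $q$. Padding the matrix to such a size multiplies $N$ by $1+o(1)$, and $q\to\infty$.

We divide the indices into consecutive *zones*, numbered $Z,Z-1,\dots,s_0$ from first to last. For $s>s_0$, zone $s$ has $z_s$ indices and is followed by $m_s$ indices, where
$$z_s=\big(s^3-(s-1)^3\big)\frac N{Z^3},\qquad m_s=(s-1)^3\frac N{Z^3}.$$
The last zone has $z_{s_0}=s_0^3N/Z^3$ indices. Zones numbered above $Z$ are empty.

Each block receives an independent uniform *phase* modulo $B$. At step $s$, the tiles of zone $s$ are the *pivot* tiles and those of later zones are the *trailing* tiles. By *lag* $r$ we mean the columns of zone $s+r$. The blocks issue the following *requests*:

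- a trailing–trailing block of phase $s$ requests the updates of lags $1,\dots,B$;
- a trailing–pivot block of phase $s+r$, with $1\le r\le B$, requests the updates of lags $1,\dots,r$.

If both tiles of a block lie in the same zone, its requests are *fictitious*. We reserve room for them, but we do not execute them.

> **Algorithm STC.** For $s=Z,Z-1,\dots,s_0$:
> 1. If $s>s_0$, serve the requests of step $s$ (Section 5.2).
> 2. Apply all missing updates to the entries whose column lies in zone $s$, and make them final. Use the left-looking algorithm with square tiles of side $\Theta(\sqrt S)$.

The requests of step $s$ only use columns that are already final. Consider a block whose column tile is in zone $j$ and whose row tile is in a later zone. Its requests at steps $s>j$ cover consecutive groups of $B$ zones, and its request at step $j$ covers the zones that remain before zone $j$. Each update from these earlier zones is thus requested exactly once.

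Line 2 is left with the updates of the diagonal submatrix of zone $s$, and with the updates of the panel by its own columns. It writes each entry of the panel once, and performs $O(z_s^2N/\sqrt S+z_sN)$ reads.

### 5.2 Serving the requests

Fix a step $s>s_0$. Write $m=m_s$ and $z=z_s$, and set $\varphi=Bz/m$, so that $\varphi\le4B/s\le\frac25$. In expectation, and up to a factor $1+o(1)$, the requests concern $m^2/(2B)$ trailing–trailing entries, and $mz/B$ trailing–pivot entries for each value of $r$.

#### 5.2.1 Patterns

We first use real sizes, and round them in Section 5.2.2. Let
$$\rho(c)=\sqrt{v^2+c^2}-c,\qquad\text{so that}\qquad\frac{\rho(c)^2}2+\rho(c)\,c=S .$$
The memory can thus hold a triangle on $\rho(c)$ trailing indices, together with all entries between them and $c$ pivot indices. Applying one column to these $S$ entries takes $\sqrt{v^2+c^2}$ reads. The number of reads per update is therefore at most
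$$\frac2v\left(1+\frac{c^2}{2v^2}\right). \tag{3}$$

**First round.** Define $\gamma$ by $\gamma/\rho(\gamma)=z/m$. For $1\le r\le B$, set $c_r=(B-r+1)\gamma$ and $\rho_r=\rho(c_r)$. We have $c_r\le\varphi v$, and $-1\le\rho'\le-\frac12$ on $[0,v/2]$. Hence
$$v/2\le\rho_1\le\dots\le\rho_B\le v,\qquad\gamma/2\le\rho_{r+1}-\rho_r\le\gamma .$$

The first pattern consists of $\rho_B$ trailing indices and $B\gamma$ pivot indices, with all their trailing–trailing and trailing–pivot entries. Each index has a *level*.

- There are $\rho_1$ trailing indices of level $0$, and $\rho_{\ell+1}-\rho_\ell$ of level $\ell$ for $1\le\ell<B$. A trailing index of level $\ell$ is *active* at the lags greater than $\ell$.
- There are $\gamma$ pivot indices of each level $r=1,\dots,B$. A pivot index of level $r$ is active at the lags $1,\dots,r$.

To execute the pattern, we go through the lags in order, and we keep an entry in fast memory while both of its indices are active. At lag $r$ there are $\rho_r$ active trailing indices and $c_r$ active pivot indices, so the memory is exactly full. Each entry is active during an interval of lags, so it is read and written at most once.

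We give each entry of the pattern a *length* $r$ and a *cut* $\ell$, such that it is active exactly at the lags $\ell+1,\dots,r$. For a trailing–trailing entry, $r=B$ and $\ell$ is the larger of the two levels. For a trailing–pivot entry, $r$ is the level of the pivot index and $\ell$ is the smaller of the two levels. The *type* of an entry consists of its kind (trailing–trailing or trailing–pivot), its length and its cut.

Set $P=m^2/(B\rho_B^2)$. Then $P$ copies of the pattern contain $m^2/(2B)$ trailing–trailing entries, and $P\rho_B\gamma=mz/B$ trailing–pivot entries of each length. These are the numbers requested.

Each request for lags $1,\dots,r$ now draws an independent random cut, distributed as the cuts of the pattern entries of the same kind and of length $r$. In expectation, the requests then match $P$ copies of the pattern, type by type.

**Second round.** A request with cut $\ell\ge1$ still needs the lags $1,\dots,\ell$. The first pattern has $X_\ell$ trailing–trailing entries and $Y_\ell$ trailing–pivot entries with cut $\ell$, where
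$$X_\ell=\frac{\rho_{\ell+1}^2-\rho_\ell^2}2\ge\frac{\gamma v}4,\qquad Y_\ell=(\rho_{\ell+1}-\rho_\ell)c_\ell+(\rho_B-\rho_{\ell+1})\gamma\le2\gamma\varphi v .$$

For each $\ell$, we serve these remainders with a second pattern. It has $\rho(c)$ trailing indices and $c$ pivot indices, all active at the lags $1,\dots,\ell$. We choose $c$ so that $2c/\rho(c)=Y_\ell/X_\ell$. The two kinds of entries then appear in the required proportion, and $c\le4\varphi v$.

Since $\rho_B-\rho_1\le\varphi v$, the total number of entries in the second round is
$$P\sum_{\ell\ge1}(X_\ell+Y_\ell)\le P(1+8\varphi)\frac{\rho_B^2-\rho_1^2}2=O\Big(\frac{\varphi m^2}B\Big). \tag{4}$$

#### 5.2.2 Partitioning the requests

We use the following theorem of Frankl, Rödl and Pippenger [8, 12].

> For every $r\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that all degrees of an $r$-uniform hypergraph are within a factor $1\pm\delta$ of some $d>0$, and that any two vertices lie in at most $\delta d$ common edges. Then some matching covers all but a fraction $\varepsilon$ of the vertices.

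Let $F$ be a fixed graph with $\nu\ge3$ vertices, none of them isolated, each marked as trailing or pivot. Suppose that its edges are divided into types, that each type $\alpha$ has $n_\alpha\ge1$ edges, and that these are all trailing–trailing or all trailing–pivot.

Suppose also that there are $\Theta(q)$ trailing tiles and $\Theta(q)$ pivot tiles. For each type $\alpha$, let $\mathcal D_\alpha$ be a random set of blocks of the corresponding kind. We assume that it contains each such block with the same probability, bounded away from zero, and that the choices for distinct blocks are independent. A *copy* of $F$ places its vertices on distinct tiles with the correct marks, so that each edge of type $\alpha$ falls in $\mathcal D_\alpha$.

**Lemma 11.** *Suppose that $\mathbb E|\mathcal D_\alpha|=(1+o(1))P'n_\alpha$ for all $\alpha$, for some $P'$. With probability $1-o(1)$, there are at most $(1+o(1))P'$ copies of $F$ which use each pair (block of $\mathcal D_\alpha$, type $\alpha$) at most once, and which use all but $o(q^2)$ of these pairs.*

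*Proof.* Form the hypergraph whose vertices are these pairs and whose edges are the copies of $F$. Let $\Lambda=\Theta(q^\nu)$ be the expected number of copies. By symmetry, conditionally on being present, a vertex of type $\alpha$ has expected degree
$$\frac{\Lambda n_\alpha}{\mathbb E|\mathcal D_\alpha|}=(1+o(1))\frac\Lambda{P'}=\Theta(q^{\nu-2}).$$

Changing the choices made for another block changes this degree by $O(q^{\nu-3})$ if the two blocks share a tile, and by $O(q^{\nu-4})$ otherwise. The squares of these quantities sum to $O(q^{2\nu-5})$. By the bounded differences inequality [11], a deviation of $q^{\nu-9/4}$ has probability $\exp(-\Omega(\sqrt q))$.

With high probability, all degrees are therefore asymptotically equal, and each $|\mathcal D_\alpha|$ is asymptotic to its mean. Two vertices lie in $O(q^{\nu-3})$ common edges. The theorem above provides the required matching. ∎

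We apply Lemma 11 to the first pattern, and separately to each pattern of the second round, with one type for each kind in the latter case.

To obtain the graph $F$, we replace each group of $x$ indices with the same mark and level by $\lceil hx/v\rceil$ tiles. The ratios $x/v$ are positive and depend only on $p$, $s$ and the group, so $F$ does not depend on $N$ or $S$. The number of edges of each type is $(h/v)^2$ times the corresponding real number of entries, up to a factor $1+O_p(1/h)$. We restore exact proportions by adding independent fictitious requests. This multiplies their probabilities, which are at most $4/B$, by $1+O_p(1/h)$.

The active blocks now occupy at most $(1-p^{-3})^2(1+O_p(1/h))S$ words. For $h$ and $S$ large, this leaves room for the $O(v)$ operands of one column. All costs computed with real sizes are multiplied by $1+O(p^{-3})+o(1)$.

The $o(q^2)$ blocks that are left over are served one at a time, with $2\tau$ reads per column. This takes $o(q^2\tau N)=o(N^3/\sqrt S)$ reads and $o(N^2)$ writes.

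The numbers of steps and of patterns depend only on $p$. With high probability, all applications of Lemma 11 succeed simultaneously, and we fix such an outcome.

### 5.3 Communication cost analysis

**Writes.** By (4), step $s$ writes at most $m_s^2/(2B)+O(m_sz_s)$ entries in its two rounds. Adding line 2, we get
$$W\le\big(1+O(p^{-3})+o(1)\big)\frac{N^2}{2BZ^6}\sum_{s\le Z}(s-1)^6+O(N^2)\le\Big(\frac p7+C_1\Big)\frac{N^2}2$$
for an absolute constant $C_1$, once $S$ and $N/\sqrt S$ are large enough.

**Reads.** Loading the entries to be updated costs $O(pN^2)=o(N^3/\sqrt S)$ reads. Since $\sum z_s^2\le3N^2/Z+(10/p)^6N^2$, line 2 costs $(O(p^{-3})+o(1))N^3/\sqrt S$ reads in total.

It remains to count the operands read by the patterns. At most $N^3/6$ updates are requested, so the first term of (3) accounts for at most $N^3/(3v)$ reads.

In the first round of step $s$, the second term of (3) amounts to $c_r^2/(2v)$ for each copy and each column of lag $r$. Since $P\gamma^2=z_s^2/B$, its total is
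$$\frac{z_s^2}{2Bv}\sum_{r=1}^Bz_{s+r}(B-r+1)^2\le\frac{B^2z_s^3}{6v}\left(1+O\Big(\frac Bs+\frac1B\Big)\right).$$

In the second round, each of the entries counted in (4) receives $O(Bz_s)$ updates, with an excess of $O(\varphi^2/v)$ reads per update. The total is $O(\varphi^3m_s^2z_s/v)=O(\varphi B^2z_s^3/v)$, which is absorbed by the error term above.

Finally, $z_s\le3s^2N/Z^3$, so the excess over all steps is at most
$$\frac{9B^2N^3}{2vZ^9}\sum_{s\le Z}s^6\left(1+O\Big(\frac Bs+\frac1B\Big)\right)=\frac9{14p^2}\cdot\frac{N^3}v\,\big(1+O(1/p)\big).$$
Altogether,
$$R\le\frac{N^3}{3v}\left(1+\frac{27}{14p^2}+O(p^{-3})+o(1)\right).$$
Choosing $p=\lfloor7(w-C_1)\rfloor$, we obtain the following result.

**Theorem 12.** *Fix $w$ larger than a suitable absolute constant. For $S$ and $N/\sqrt S$ large enough, STC has budget $w$, and its number of reads satisfies*
$$R\le\frac{N^3}{3\sqrt{2S}}\left(1+\frac{27}{686\,w^2}+O(w^{-3})+o(1)\right).$$

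This matches Corollary 9, including the constant $\frac{27}{686}$.

## 6 Conclusion

In the classical in-place Cholesky factorization, the gain from symmetry has to be bought with writes. It vanishes when each entry is written once. With a large budget $w$, it is recovered up to a relative loss asymptotic to $\frac{27}{686w^2}$. The same obstruction forces a second term of order at least $N^{7/3}/S^{1/6}$ in the total volume.

Two questions remain open. The first is the exact constant for intermediate budgets, such as $w=2$. The second is the true order of the second term, for which the exponents $7/3$ and $5/2$ are now the known lower and upper bounds. Reaching $7/3$ with STC would require $w$ to grow like $(N/\sqrt S)^{1/3}$, which our packing argument does not allow.
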